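\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Err}{\mathcal{E}_M}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\DeclareMathOperator{\linspan}{span}
\DeclareMathOperator{\trace}{trace}

\title{Lie derivatives from a single trajectory: Sharp conditions for the joint convergence of EDMD with arbitrary dictionaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

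\begin{document}
\maketitle

\begin{abstract}
Extended dynamic mode decomposition (EDMD) approximates Lie derivatives of a Markov process from $n$ snapshots with timestep $\tau$, using a dictionary of $m$ functions. Bramburger and Fantuzzi proved convergence for arbitrary complete dictionaries when the limit $n\to\infty$ is taken first. We determine when the three limits can be taken together for data from one stationary mixing trajectory. The main tool is a bound on the truncated mean-square error in which the dictionary enters only through its size and its approximation error. For exponentially mixing processes, convergence in measure holds for all processes and dictionaries if and only if $m\log(1/\tau)=o(n\tau^2)$. We also find the exact conditions for finite-range and polynomial mixing. All of them are stricter than the condition $m=o(n\tau)$ that suffices for independent snapshots. This gap is at most logarithmic for a class of diffusions, and a simple screening of the data closes it for every mixing process, however slowly it mixes.
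\end{abstract}

\section{Introduction}

Koopman observed in 1931 that a nonlinear system acts linearly on functions of its state~\cite{Koopman}. The generator $\Lie$ of this action maps an observable $\varphi$ to its expected rate of change along trajectories, called its \emph{Lie derivative}. Inequalities involving $\Lie\varphi$ certify stability, bound time averages and locate attractors, so there is much to gain from estimating Lie derivatives when no model is available.

A standard tool for this task is \emph{extended dynamic mode decomposition} (EDMD)~\cite{Williams}. Given $n$ pairs of states separated by a time $\tau$ and a dictionary of $m$ functions, it returns a least-squares approximation $\Lie^\tau_{mn}\varphi$ of $\Lie\varphi$. Building on \cite{KordaMezic,Klus}, Bramburger and Fantuzzi \cite[Theorem~4.3]{BF} proved for a broad class of Markov processes that
\begin{equation}\label{e:BF}
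\lim_{m\to\infty}\lim_{\tau\to0}\lim_{n\to\infty}\|\Lie^\tau_{mn}\varphi-\Lie\varphi\|_{L^2_\mu}=0,
\end{equation}
where $\mu$ is the sampling measure and the two outer limits may be exchanged. Their theorem puts no quantitative condition on the dictionaries, which may be badly conditioned or even linearly dependent. It does, however, send $n$ to infinity first. It therefore does not say how large a dictionary a given dataset can support, and rates are left open in \cite{BF}.

Finite-data bounds for EDMD have so far required control of the dictionary. For independent samples, Zhang and Zuazua \cite{ZZ} treat finite elements, and Llamazares-Elias, Llamazares-Elias, Latz and Klus \cite{LLLK} treat bounded dictionaries with constants involving the inverse Gram matrix. Fassler, Morris, Bramburger and Brugiapaglia \cite{Fassler} fix $\tau$ and need $n\gtrsim\|\sum_j\psi_j^2\|_\infty\log m$ independent samples for an orthonormal dictionary. Trajectories are covered in \cite{Nuske,Philipp}, again with dictionary-dependent constants, and in \cite{KVR} for regularized estimators. Related statistical results use special approximation spaces \cite{Comte} or equivalence of moments \cite{ZiemannTu}. Bounds free of all such conditions are known for truncated least squares with \emph{independent} data \cite{GKKW,MVZ}. Applied to EDMD, they give convergence when $m=o(n\tau)$.

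Since $n\tau$ is the observation time, one might expect the same condition to suffice for a rapidly mixing trajectory. We show that it does not, and we find the condition that replaces it. Our contributions, collected in Table~\ref{t:summary}, are threefold. First, we prove a finite-data bound for the unmodified EDMD approximation that holds for every dictionary. Second, we prove that the resulting conditions on $(m,n,\tau)$ are necessary as well as sufficient in each of the usual mixing classes. Third, we recover the condition for independent data, up to a logarithm for diffusions and exactly for a screened version of EDMD. Convergence here means convergence in $\mu$-measure, or equivalently in $L^2_\mu$ after large values are clipped. For arbitrary dictionaries the clipping cannot be omitted.

\begin{table}[t]
\centering\small
\caption{Conditions for convergence with every complete sequence of dictionaries. The function $\beta$ is the mixing coefficient \eqref{e:beta}. All rows but the first concern a single trajectory.}
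\label{t:summary}
\begin{tabular}{lll}
\toprule
Setting & Condition & Status\\
\midrule
Independent snapshots & $m=o(n\tau)$ & sufficient \cite{GKKW,MVZ}\\
$\beta(t)=0$ for large $t$ & $m=o(n\tau^2)$ & necessary and sufficient\\
$\beta$ decays exponentially & $m\log(1/\tau)=o(n\tau^2)$ & necessary and sufficient\\
$\beta(t)=O(t^{-a})$ & $m=o(n\tau^{2+1/a})$ & necessary and sufficient\\
Diffusions as in Theorem~\ref{thm:diffusion} & $m\log(1/\tau)=o(n\tau)$ & sufficient\\
$\beta(t)\to0$, screened EDMD & $m=o(n\tau)$ & sufficient\\
\bottomrule
\end{tabular}
\end{table}

Several ingredients come from regression theory. The upper bounds combine a martingale recursion of Lai and Wei \cite{LaiWei} with the leave-one-out treatment of leverages in \cite{FW,MVZ}, which we adapt to dependent data. Lai and Wei also showed that least squares can be inconsistent when regressors depend on past noise. Chen, Qian, Rakhlin and Zhivotovskiy \cite{CQRZ} showed that two such regressors already rule out nontrivial scale-invariant bounds, and that bounded conditional densities restore them. Our lower bound exploits the same mechanism. The additional work is to realize it inside one fixed stationary process, with complete dictionaries, at exactly the scale allowed by the mixing rate.

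Section~\ref{s:setup} introduces the processes we study, and Section~\ref{s:edmd} contains the convergence results. The examples showing their sharpness are in Section~\ref{s:examples}. Section~\ref{s:conclusion} lists the questions that remain.

\section{A class of dynamical systems}\label{s:setup}

We work with the time-homogeneous case of the framework in \cite{BF}. No continuity of the observables will be needed.

\subsection{General stochastic framework}

Let $X_t$ be a Markov process on a standard Borel space $\X$, with transition kernels $P_t$ and an invariant probability measure $\mu$. For a bounded measurable function $\varphi$, set
\[
\K^\tau\varphi(x):=\int\varphi(y)\,P_\tau(x,dy),\qquad
\Lie^\tau\varphi:=\frac{\K^\tau\varphi-\varphi}{\tau}.
\]
We write $\varphi\in\mathcal D(\Lie)$ if $\Lie^\tau\varphi$ has a uniform limit $\Lie\varphi$ as $\tau\to0$. In that case $\|\Lie^\tau\varphi\|_\infty\le\|\Lie\varphi\|_\infty$ by the semigroup property. We fix one observable $\varphi$ and assume the following throughout.

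\begin{assumption}\label{ass:phi}
The observable $\varphi$ is in $\mathcal D(\Lie)$, and there is $v>0$ such that $\operatorname{Var}(\varphi(X_\tau)\,|\,X_0=x)\le v\tau$ for all $x\in\X$ and $0<\tau\le1$.
\end{assumption}

The variance bound is automatic if $\varphi^2\in\mathcal D(\Lie)$ as well, because the variance is at most $\tau[\Lie^\tau(\varphi^2)-2\varphi\Lie^\tau\varphi](x)$.

The memory of the process is measured by the nonincreasing function
\begin{equation}\label{e:beta}
\beta(t):=\int\sup_{E\subset\X}|P_t(x,E)-\mu(E)|\,d\mu(x).
\end{equation}
We call the process \emph{mixing} if $\beta(t)\to0$. Consider the past and the future of the stationary process, separated by a gap $t$. By the Markov property, their joint law is within $\beta(t)$ of the product of their laws in total variation \cite{Bradley}.

We also use Berbee's coupling lemma \cite{Berbee} in two forms, both on an enlarged probability space. First, a function of the future has a copy that is independent of the past and differs from it with probability at most $\beta(t)$. Second, states sampled at intervals of at least $t$ can be coupled with independent samples from $\mu$ so that each term differs with probability at most $\beta(t)$.

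\subsection{Classical examples}

\begin{example}[Stochastic differential equations]\label{ex:sde}
Let $dX_t=f(X_t)\,dt+g(X_t)\,dW_t$. By It\^o's formula, a smooth $\varphi\in\mathcal D(\Lie)$ satisfies Assumption~\ref{ass:phi} if $g^\top\nabla\varphi$ is bounded. Smooth elliptic equations on a torus and the standard Ornstein--Uhlenbeck process mix exponentially, while weakly confining drifts give polynomial rates \cite{Veretennikov}.
\end{example}

\begin{example}[Jump processes]
For a pure jump process with bounded rates, every bounded measurable $\varphi$ satisfies Assumption~\ref{ass:phi}. On a countable state space, such a process is mixing if it is irreducible and positive recurrent.
\end{example}

\section{Data-driven approximation of Lie derivatives}\label{s:edmd}

After recalling the EDMD approximation in Section~\ref{ss:method}, we prove three kinds of results.
\begin{enumerate}
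\item Theorem~\ref{thm:finite} bounds the error for finite $m$, $n$ and $\tau$. It leads to our main result, Theorem~\ref{thm:joint}, which says exactly when the limits in \eqref{e:BF} can be merged.
\item Theorem~\ref{thm:diffusion} gains almost a full power of $\tau$ for diffusions.
\item Theorem~\ref{thm:screened} gains the full power for every mixing process, at the price of a preprocessing step.
\end{enumerate}
Throughout this section, $C$ denotes an absolute constant that may change from line to line.

\subsection{The EDMD method}\label{ss:method}

A \emph{dictionary} is a vector $\bpsi=(\psi_1,\dots,\psi_m)^\top$ of square-integrable functions on $(\X,\mu)$ with $\varphi\in\linspan\bpsi$. Given snapshots $(x_i,y_i)_{i=1}^n$, let $\Psi_n$ be the $m\times n$ matrix with columns $\bpsi_i:=\bpsi(x_i)$. As in \cite{BF}, define
\begin{equation}\label{e:edmd}
\K^\tau_{mn}\varphi:=\big(\varphi(y_1),\dots,\varphi(y_n)\big)\Psi_n^\dagger\,\bpsi,
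\qquad
\Lie^\tau_{mn}\varphi:=\frac{\K^\tau_{mn}\varphi-\varphi}{\tau},
\end{equation}
where $\dagger$ is the Moore--Penrose pseudoinverse.

We identify a function $u$ with the vector $(u(x_i))_{i\le n}$ when convenient, and we write $\|z\|_n^2:=n^{-1}\sum_iz_i^2$. Let $\Pi:=\Psi_n^\dagger\Psi_n$, the orthogonal projection of $\R^n$ onto the vectors that come from $\linspan\bpsi$. Since $\Pi\varphi=\varphi$, the values of $\Lie^\tau_{mn}\varphi$ on the data are
\begin{equation}\label{e:regression}
\Pi(\Lie^\tau\varphi+\xi),\qquad\text{where}\quad
\xi_i:=\frac{\varphi(y_i)-\K^\tau\varphi(x_i)}{\tau}.
\end{equation}

\subsection{Convergence results}

\subsubsection{Assumptions on the data and the dictionaries}

\begin{assumption}\label{ass:data}
The snapshots are $x_i=X_{(i-1)\tau}$ and $y_i=x_{i+1}$, where $X_0$ has law $\mu$ and $0<\tau\le1$.
\end{assumption}

This assumption is in force from now on. It makes $(\xi_i)$ a martingale difference sequence for the filtration $\mathcal F_i=\sigma(x_1,\dots,x_{i+1})$, with $\E[\xi_i^2\,|\,\mathcal F_{i-1}]\le v/\tau$. We denote the observation time by $T:=n\tau$.

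For $M>0$, we measure the error of a random function $u$ by
\[
\Err(u):=\E\int\min\{|u-\Lie\varphi|^2,M^2\}\,d\mu .
\]
The statement $\Err(u)\to0$ does not depend on $M$. It means that $\mu(|u-\Lie\varphi|>\varepsilon)\to0$ in probability for every $\varepsilon>0$. If $M\ge2\|\Lie\varphi\|_\infty$, then $\Err(u)$ also bounds the expected squared $L^2_\mu$ error of $u$ clipped to $[-M/2,M/2]$.

Let $u_*\in\linspan\bpsi$ be an $L^2_\mu$-orthogonal projection of $\Lie\varphi$, and put
\[
\alpha:=\|u_*-\Lie\varphi\|_{L^2_\mu}+\|\Lie^\tau\varphi-\Lie\varphi\|_{L^2_\mu}.
\]
This is the bound on the infinite-data error that underlies \eqref{e:BF}. A \emph{schedule} is a choice of $n=n_m$ and $\tau=\tau_m$ such that $\tau\to0$ and $T\to\infty$ as $m\to\infty$. A sequence of dictionaries $\bpsi^m$ of size $m$ is \emph{complete} if the distance from each $u\in L^2_\mu$ to $\linspan\bpsi^m$ tends to zero. For complete dictionaries, $\alpha\to0$ along every schedule.

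Our bounds contain a free parameter $D$, which plays the role of a decorrelation time. We fix $D\ge1$ with $20mD\le T$ and set
\[
\eta:=\beta(D)+\frac{mD}{T}\log\frac{eT}{mD},\qquad q:=\lceil D/\tau\rceil,\qquad N:=\lfloor n/q\rfloor .
\]
Then $D\le q\tau\le2D$ and $N\ge\max\{10m,\,T/(4D)\}$. In particular,
\begin{equation}\label{e:N}
\beta(D)+\frac mN\log\frac{eN}{m}\le4\eta .
\end{equation}

\subsubsection{Orthogonal projections and leverages}

If $A$ is positive semidefinite and $z$ lies in its range, then $z^\top A^\dagger z=\sup_\theta(2\theta^\top z-\theta^\top A\theta)$. Hence
\begin{equation}\label{e:monotone}
z^\top B^\dagger z\le z^\top A^\dagger z\qquad\text{whenever } B\succeq A\succeq0\text{ and }z\in\operatorname{range}A .
\end{equation}
For a set of indices $I$, write $A(I):=\sum_{i\in I}\bpsi_i\bpsi_i^\top$, and abbreviate $A_i:=A(\{1,\dots,i\})$. The size of the fitted noise is
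\begin{equation}\label{e:noise}
n\|\Pi\xi\|_n^2=Z^\top A_n^\dagger Z,\qquad Z:=\sum_{i=1}^n\bpsi_i\xi_i .
\end{equation}
We estimate it with the recursion of Lai and Wei \cite{LaiWei}, written here for singular matrices.

\begin{lemma}\label{lem:recursion}
Let $(e_i)_{i\le k}$ be square-integrable martingale differences for a filtration $(\mathcal G_i)$. Suppose that $\bpsi_i$ is $\mathcal G_{i-1}$-measurable and that the matrix $G\succeq0$ is $\mathcal G_0$-measurable. Then $Y_k:=\sum_{i\le k}\bpsi_ie_i$ satisfies
\[
\E\,Y_k^\top(G+A_k)^\dagger Y_k\le\sum_{i=1}^k\E\big[e_i^2\,\bpsi_i^\top(G+A_i)^\dagger\bpsi_i\big].
\]
\end{lemma}

\begin{proof}
With $B_i=G+A_i$, we have
\[
Y_i^\top B_i^\dagger Y_i=Y_{i-1}^\top B_i^\dagger Y_{i-1}+2e_i\bpsi_i^\top B_i^\dagger Y_{i-1}+e_i^2\bpsi_i^\top B_i^\dagger\bpsi_i .
\]
By \eqref{e:monotone}, the first term on the right is at most $Y_{i-1}^\top B_{i-1}^\dagger Y_{i-1}$, and $\bpsi_i^\top B_i^\dagger\bpsi_i\le1$. By induction and the Cauchy--Schwarz inequality, the middle term is integrable, so it has mean zero. Taking expectations and summing over $i$ gives the result.
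\end{proof}

We call $h_i:=\bpsi_i^\top A_i^\dagger\bpsi_i\in[0,1]$ the \emph{sequential leverage} of the $i$th snapshot. More generally, for matrices $A,G\succeq0$, define
\[
\ell(A|G):=\min\{1,\trace[(A+G)^\dagger A]\}.
\]
This is nonincreasing in $G$ by \eqref{e:monotone}. For independent data its mean can be bounded by symmetry \cite{FW,MVZ}. The next lemma shows that dependence adds only a multiple of $\beta(D)$, which does not accumulate with the number of samples.

\begin{lemma}\label{lem:leverage}
Let $I_1,\dots,I_r$ be successive intervals of indices of equal length, separated by time gaps of at least $D$, and let $G=\sum_kA(I_k)$. Let $A$ be either a copy of $A(I_1)$ independent of $G$, or the matrix $A(I)$ of an interval of the same length that starts at least a time $D$ after $I_r$ ends. Then
\[
\E\,\ell(A|G)\le\frac mr+4\beta(D).
\]
\end{lemma}

\begin{proof}
Since $0\le\ell\le1$, the second case reduces to the first at a cost of $\beta(D)$. In the first case we may take $A$ independent of the whole trajectory. Put $G_k=G-A(I_k)$.

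Consider the data before $I_k$, in $I_k$, and after $I_k$, using only indices in $I_1\cup\dots\cup I_r$. Making these three groups independent changes their joint law by at most $2\beta(D)$. Restoring the dependence between the first and third groups changes it by at most $\beta(D)$. The laws of $(A(I_k),G_k)$ and $(A,G_k)$ are therefore within $3\beta(D)$ of each other, and
\[
\E\,\ell(A|G)\le\E\,\ell(A|G_k)\le\E\,\ell(A(I_k)|G_k)+3\beta(D).
\]
Now average over $k$ and use $\sum_k\ell(A(I_k)|G_k)\le\trace(G^\dagger G)\le m$.
\end{proof}

The last lemma passes from the data to the measure $\mu$. Its proof is a standard combination of Vapnik--Chervonenkis theory and coupling.

\begin{lemma}\label{lem:transfer}
Every random $u\in\linspan\bpsi$ satisfies
\[
\Err(u)\le2\alpha^2+4\,\E\min\{\|u-u_*\|_n^2,M^2\}+CM^2\eta .
\]
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the class of sets $\{w>t\}$ with $w\in\linspan\bpsi$ and $t>0$. Its Vapnik--Chervonenkis dimension is at most $m$, so it cuts at most $(2eN/m)^m$ subsets out of any $2N$ points \cite[Chapter~9]{GKKW}. Let $\nu$ be the empirical measure of $N$ independent samples from $\mu$. Vapnik's relative deviation inequality \cite{AST} states that, outside an event of probability $4(2eN/m)^me^{-N\varepsilon/4}$, every $E\in\mathcal C$ satisfies $\mu(E)-\nu(E)\le\sqrt{\varepsilon\mu(E)}$. This implies $\mu(E)\le2\nu(E)+\varepsilon$. Integrating over $\varepsilon$ gives
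\[
\E\sup_{E\in\mathcal C}\,[\mu(E)-2\nu(E)]\le C\frac mN\log\frac{eN}m .
\]

Split $x_1,\dots,x_n$ into $q$ subsequences according to the index modulo $q$. Each has $N$ or $N+1$ terms. By Berbee's lemma, the last bound holds for its empirical measure with an extra term $2\beta(D)$. The empirical measure $\mu_n$ of all the data is a convex combination of these $q$ measures, so \eqref{e:N} shows that $\omega:=\sup_{\mathcal C}(\mu-2\mu_n)$ has mean at most $C\eta$.

Since $\min\{w^2,M^2\}=\int_0^{M^2}(\one_{w>\sqrt t}+\one_{-w>\sqrt t})\,dt$, every $w\in\linspan\bpsi$ satisfies
\[
\int\min\{w^2,M^2\}\,d\mu\le2\min\{\|w\|_n^2,M^2\}+2M^2\omega .
\]
Take $w=u-u_*$ and use $\min\{|u-\Lie\varphi|^2,M^2\}\le2\min\{w^2,M^2\}+2|u_*-\Lie\varphi|^2$.
\end{proof}

\subsubsection{The joint limit}

We can now give a finite-data version of \eqref{e:BF}.

\begin{theorem}\label{thm:finite}
Suppose Assumptions~\ref{ass:phi} and~\ref{ass:data} hold. For every dictionary of size $m$, every $M>0$, and every $D\ge1$ with $20mD\le n\tau$,
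\[
\Err(\Lie^\tau_{mn}\varphi)\le C\left[\alpha^2+v\left(\frac{mD}{n\tau^2}+\frac{\beta(D)}{\tau}\right)+M^2\eta\right].
\]
\end{theorem}

\begin{proof}
By \eqref{e:regression},
\begin{equation}\label{e:split}
\|\Lie^\tau_{mn}\varphi-u_*\|_n^2\le2\|\Lie^\tau\varphi-u_*\|_n^2+2\|\Pi\xi\|_n^2 ,
\end{equation}
and the first term on the right has mean at most $2\alpha^2$ by stationarity. To bound the second, let $r=\lfloor N/4\rfloor$ and
\[
\lambda:=\frac mr+4\beta(D)\le C\Big(\frac{mD}{T}+\beta(D)\Big).
\]
Split the sum in \eqref{e:noise} as $Z=Z_1+Z_2$, where $Z_1$ contains the terms with $i\le rq$. We control late snapshots by earlier ones, and early snapshots by later ones.

If $i>rq$, then \eqref{e:monotone} gives $h_i\le\ell(\bpsi_i\bpsi_i^\top\,|\,A(\{i-q,\dots,i-rq\}))$, where the indices decrease in steps of $q$. Thus $\E h_i\le\lambda$ by Lemma~\ref{lem:leverage}. Lemma~\ref{lem:recursion} with $G=0$ and $e_i=\xi_i\one_{i>rq}$ yields
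\[
\E\,Z_2^\top A_n^\dagger Z_2\le(n-rq)\,v\lambda/\tau .
\]

Next, let $G=A(\{n,n-q,\dots,n-(r-1)q\})$. Since $n\ge4rq$, these samples come at least a time $D$ after $x_{rq+1}$. Berbee's lemma provides a copy $G'$ of $G$ that is independent of $x_1,\dots,x_{rq+1}$ and satisfies $\Prob(G'\ne G)\le\beta(D)$. When $G'=G$, we have $Z_1^\top A_n^\dagger Z_1\le Z_1^\top(G'+A_{rq})^\dagger Z_1$ by \eqref{e:monotone}. Adding $G'$ to the filtration preserves the martingale property of $\xi_1,\dots,\xi_{rq}$ and their variance bound. Lemmas~\ref{lem:recursion} and~\ref{lem:leverage} then give
\[
\E\,Z_1^\top(G'+A_{rq})^\dagger Z_1\le\frac v\tau\sum_{i\le rq}\E\,\ell(\bpsi_i\bpsi_i^\top|G')\le rq\,v\lambda/\tau .
\]

Combining the two estimates with \eqref{e:noise}, we obtain
\begin{equation}\label{e:noise-bound}
\E\big[\one_{G'=G}\,\|\Pi\xi\|_n^2\big]\le2v\lambda/\tau .
\end{equation}
Therefore $\E\min\{\|\Lie^\tau_{mn}\varphi-u_*\|_n^2,M^2\}\le2\alpha^2+4v\lambda/\tau+M^2\beta(D)$, and Lemma~\ref{lem:transfer} concludes the proof.
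\end{proof}

\begin{remark}
Truncation is needed only when the empirical Gram matrix is degenerate. Consider the event that $G'=G$ and $\|w\|_{L^2_\mu}^2\le2\|w\|_n^2$ for all $w\in\linspan\bpsi$. By \eqref{e:split} and \eqref{e:noise-bound}, the expectation of $\|\Lie^\tau_{mn}\varphi-\Lie\varphi\|^2_{L^2_\mu}$ over this event is at most $C(\alpha^2+v\lambda/\tau)$. For a mixing process, letting $n\to\infty$ and then $D\to\infty$ sends the probability of the event to one and $\lambda$ to zero. This recovers \eqref{e:BF}, with the inner limit in probability.
\end{remark}

\begin{remark}
The proof applies to discrete-time chains, with $\tau=1$ and $\Lie=\Lie^1$. It shows that EDMD converges for every mixing chain and all complete dictionaries as soon as $m=o(n)$.
\end{remark}

Call a schedule \emph{admissible} for a class of processes if $\Err(\Lie^\tau_{mn}\varphi)\to0$ for every process in the class, every $\varphi$ satisfying Assumption~\ref{ass:phi}, and every complete sequence of dictionaries.

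\begin{theorem}\label{thm:joint}
Under Assumption~\ref{ass:data}, a schedule is admissible
\begin{enumerate}
\item[\rm a)] for the processes with $\beta(t)=0$ for large $t$ if and only if $m=o(n\tau^2)$;
\item[\rm b)] for the processes with exponentially decaying $\beta$ if and only if $m\log(1/\tau)=o(n\tau^2)$;
\item[\rm c)] for the processes with $\beta(t)=O(t^{-a})$, where $a>0$, if and only if $m=o(n\tau^{2+1/a})$.
\end{enumerate}
No schedule is admissible for the class of all mixing processes.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:finite}, convergence holds if one can choose $D=D_m\ge1$ with $\beta(D)+mD/T=o(\tau)$. Under the stated conditions, this is achieved by a large constant in case a), by a large multiple of $\log(1/\tau)$ in case b), and by $D=(T/m)^{1/(1+a)}$ in case c).

For the converse, put $s=\min\{1,m/T\}$. Given a nonincreasing integrable function $Q:(0,1]\to[1,\infty)$, Theorem~\ref{thm:lower} below provides a process with $\beta(t)\le2\int_0^1(Q(u)-t)_+\,du$ for which convergence with all complete dictionaries forces $sQ(s)=o(\tau)$. We use three choices, with bounds on $\beta$ valid for $t\ge1$:
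\[
\begin{array}{lll}
Q(u)=1, & \beta(t)=0, & s=o(\tau);\\[2pt]
Q(u)=1+\log(1/u),\quad & \beta(t)\le2e^{1-t}, & s\log(e/s)=o(\tau);\\[2pt]
Q(u)=u^{-1/(1+a)}, & \beta(t)\le2t^{-a}/a,\quad & s^{a/(1+a)}=o(\tau).
\end{array}
\]
In each case $s=m/(n\tau)\le\tau$ eventually, so the last column gives the conditions in a), b) and c).

Finally, given any schedule, pick a subsequence along which $\sum_j\tau_j<\infty$. The function $Q=1+\sum_j(\tau_j/s_j)\one_{(0,s_j]}$ is nonincreasing and integrable, and $s_jQ(s_j)\ge\tau_j$. The corresponding process is mixing, and EDMD fails to converge for it.
\end{proof}

\subsubsection{The joint limit for diffusions}

The processes used for the converse in Theorem~\ref{thm:joint} keep an exact record of their recent past. A nondegenerate diffusion blurs its state at every step, and this improves the bound. We express the required properties as follows.

\begin{assumption}\label{ass:diffusion}
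The kernel $P_\tau(x,\cdot)$ has a density $p_\tau(x,\cdot)$ with respect to $\mu$, and $\Gamma_\tau:=\iint p_\tau^2\,d\mu\,d\mu$ is finite. Moreover, for all $x\in\X$ and $\theta\in\R$,
\[
\int e^{\theta[\varphi(y)-\K^\tau\varphi(x)]}\,P_\tau(x,dy)\le e^{\theta^2v\tau/2}.
\]
\end{assumption}

The second condition holds for the observables in Example~\ref{ex:sde}, after enlarging $v$. Indeed, their increments consist of a term of size $O(\tau)$ and a continuous martingale with quadratic variation $O(\tau)$. For smooth elliptic equations on a $d$-dimensional torus, Gaussian heat kernel bounds give $\Gamma_\tau=O(\tau^{-d/2})$. For $dX_t=-X_t\,dt+dW_t$ on $\R^d$, one has $\Gamma_\tau=(1-e^{-2\tau})^{-d}$.

The proof of the next result combines the method of mixtures \cite{APS} with a sample compression argument in the spirit of \cite{LW}.

\begin{theorem}\label{thm:diffusion}
In the setting of Theorem~\ref{thm:finite}, suppose Assumption~\ref{ass:diffusion} also holds. Then
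\[
\Err(\Lie^\tau_{mn}\varphi)\le C\left[\alpha^2+\frac{vm}{n\tau}\log\frac{en\Gamma_\tau}{m}+M^2\eta\right].
\]
In particular, if the process is mixing and $\Gamma_\tau$ grows at most polynomially in $1/\tau$, then EDMD converges for all complete dictionaries along every schedule with $m\log(1/\tau)=o(n\tau)$.
\end{theorem}

\begin{proof}
Let $e_i=\xi_i\sqrt{\tau/v}$, so that $\E[e^{\theta e_i}|\mathcal F_{i-1}]\le e^{\theta^2/2}$. Put $p_1=1$ and $p_i=p_\tau(x_{i-1},x_i)$ for $i\ge2$. Then $\E p_i\le\Gamma_\tau$, because $\Gamma_\tau\ge1$.

Fix $S\subset\{1,\dots,n\}$ with $|S|\le m$. Let $\Prob_S$ be the law of the chain in which $x_i$ is drawn afresh from $\mu$ whenever $i\in S$. The true law has density $\prod_{i\in S}p_i$ with respect to $\Prob_S$. Define
\begin{gather*}
V_S=\linspan\{\bpsi_i:i\in S\},\qquad
J_S=\{i\le n:\ i\notin S,\ i+1\notin S,\ \bpsi_i\in V_S\},\\
Y_S=\sum_{i\in J_S}\bpsi_ie_i,\qquad B_S=A(S)+A(J_S).
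\end{gather*}
Under $\Prob_S$, we may condition on $(x_i)_{i\in S}$ without changing the other transitions. Membership of $i$ in $J_S$ is then known before $e_i$ is drawn. Hence $\exp(\theta^\top Y_S-\frac12\theta^\top A(J_S)\theta)$ has conditional mean at most one for every $\theta\in V_S$. Integrate over $\theta$ against the centred Gaussian law on $V_S$ with covariance $A(S)^\dagger$. This shows that
\[
W_S:=\left(\frac{\det A(S)}{\det B_S}\right)^{1/2}\exp\big(\tfrac12Y_S^\top B_S^\dagger Y_S\big)
\]
has $\Prob_S$-mean at most one, where determinants are taken on $V_S$ and equal one if $V_S=\{0\}$. There are at most $(en/m)^m$ sets $S$. Under the true law, the sum $W:=\sum_SW_S/\prod_{i\in S}p_i$ therefore satisfies $\E W\le(en/m)^m$.

We now choose $S$ from the data. Let $V$ be the span of all the $\bpsi_i$, and let $S$ maximize $\det A(S)$, computed on $V$, among sets of size $\dim V$. Then $V_S=V$, and the Cauchy--Binet formula gives $\det B_S\le\det A_n\le(en/m)^m\det A(S)$. Concavity of the logarithm gives $\sum_{i\in S}\log p_i\le m\log(1+\frac1m\sum_{i\le n}p_i)$. Consequently,
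\[
Y_S^\top A_n^\dagger Y_S\le Y_S^\top B_S^\dagger Y_S\le2\log W+2m\log\Big(1+\frac1m\sum_{i\le n}p_i\Big)+m\log\frac{en}m .
\]
At most $2m$ indices lie outside $J_S$, so concavity also gives
\[
\sum_{i\notin J_S}e_i^2\le8m\log\Big(1+\frac1{2m}\sum_{i\le n}e^{e_i^2/4}\Big).
\]
Now $n\|\Pi e\|_n^2\le2Y_S^\top A_n^\dagger Y_S+2\sum_{i\notin J_S}e_i^2$, and the sub-Gaussian bound implies $\E e^{e_i^2/4}\le\sqrt2$. Jensen's inequality yields
\[
\E\|\Pi\xi\|_n^2\le C\frac{vm}{n\tau}\log\frac{en\Gamma_\tau}m .
\]
The error bound follows from \eqref{e:split} and Lemma~\ref{lem:transfer}.

For the last claim, note that $\log(en\Gamma_\tau/m)=\log(eT/m)+O(\log(1/\tau))$. For fixed $D$, the upper limit of the error is thus at most $CM^2\beta(D)$, and $D$ is arbitrary.
\end{proof}

\subsection{Comparison to a screened version of EDMD}

For independent snapshots, one can condition on all the $x_i$ and find that $\E\|\Pi\xi\|_n^2\le vm/(n\tau)$. Equality holds when the variance bound is attained and $\Psi_n$ has rank $m$, so $m=o(n\tau)$ is the natural benchmark. Lemma~\ref{lem:recursion} shows that, on a trajectory, any excess comes from snapshots with large sequential leverage. These can be recognized from the data.

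Define \emph{screened EDMD} by applying \eqref{e:edmd} after the substitution
\[
y_i\ \mapsto\ x_i\qquad\text{for every $i$ with } h_i>\tau,
\]
and denote the result by $\widetilde\Lie^\tau_{mn}\varphi$. The matrix $\Psi_n$ is unchanged and the output is still a linear function of $\varphi$ with values in $\linspan\bpsi$, as the optimization methods of \cite{BF} require. No knowledge of $\beta$ is used. Weighting observations to suppress the effect found by Lai and Wei is a familiar idea in adaptive control \cite{Guo}, and leverage-based shrinkage of predictions appears in \cite{FW}.

\begin{theorem}\label{thm:screened}
In the setting of Theorem~\ref{thm:finite},
\[
\Err(\widetilde\Lie^\tau_{mn}\varphi)\le C\left[\alpha^2+\big(v+\|\Lie\varphi\|_\infty^2+M^2\big)\eta\right].
\]
In particular, screened EDMD converges for every mixing process and all complete dictionaries along every schedule with $m=o(n\tau)$.
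\end{theorem}

\begin{proof}
On the data, $\widetilde\Lie^\tau_{mn}\varphi-u_*$ is the image under $\Pi$ of the vector with entries
\[
(\Lie^\tau\varphi-u_*)(x_i)-\Lie^\tau\varphi(x_i)\one_{h_i>\tau}+\xi_i\one_{h_i\le\tau}.
\]
Since $h_i$ is $\mathcal F_{i-1}$-measurable, Lemma~\ref{lem:recursion} applies to the last term, and we find
\begin{equation}\label{e:screened}
\E\|\widetilde\Lie^\tau_{mn}\varphi-u_*\|_n^2\le3\alpha^2+3\big(v+\|\Lie\varphi\|_\infty^2\big)\frac1n\sum_{i=1}^n\E\min\{h_i/\tau,1\}.
\end{equation}

Divide the first $Nq$ indices into consecutive intervals $I_1,\dots,I_N$ of length $q$. Let $G_j=A(I_{j-2})+A(I_{j-4})+\cdots$, a sum of $r_j=\lfloor(j-1)/2\rfloor$ terms, and let $\ell_j=\ell(A(I_j)|G_j)$. We claim that
\begin{equation}\label{e:block}
\sum_{i\in I_j}\min\{h_i/\tau,1\}\le2q\ell_j .
\end{equation}
This is clear if $\ell_j\ge\frac12$. Otherwise, $B=G_j+A(I_j)$ satisfies $\trace(B^\dagger A(I_j))<\frac12$, so $A(I_j)\preceq B/2$. Then $A_i\succeq G_j\succeq B/2$ for $i\in I_j$, and \eqref{e:monotone} gives $h_i\le2\bpsi_i^\top B^\dagger\bpsi_i$. Summing over $I_j$ and using $1/\tau\le q$ proves \eqref{e:block}.

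Lemma~\ref{lem:leverage} and \eqref{e:N} now show that the average in \eqref{e:screened} is at most
\[
\frac1N+\frac2N\sum_{j=1}^N\Big(\min\Big\{1,\frac m{r_j}\Big\}+4\beta(D)\Big)\le C\eta ,
\]
where the minimum is one if $r_j=0$. Lemma~\ref{lem:transfer} gives the error bound. For convergence, let $m\to\infty$ with $D$ fixed, and then let $D\to\infty$.
\end{proof}

\section{Analytical examples}\label{s:examples}

We give three examples. The first completes the proof of Theorem~\ref{thm:joint}. The other two show that neither the truncation of the error nor the mixing hypothesis can be dropped.

\subsection{A process that remembers its noise}

\begin{theorem}\label{thm:lower}
Let $Q:(0,1]\to[1,\infty)$ be nonincreasing and integrable. There exist a stationary Markov process with
\begin{equation}\label{e:beta-Q}
\beta(t)\le2\int_0^1(Q(u)-t)_+\,du
\end{equation}
and an observable $\varphi$ satisfying Assumption~\ref{ass:phi} with the following property. Suppose a schedule satisfies $\limsup sQ(s)/\tau>0$, where $s=\min\{1,m/T\}$. Then there are $c>0$ and a complete sequence of bounded dictionaries such that, along a subsequence,
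\[
\Prob\Big(\mu\big(|\Lie^\tau_{mn}\varphi-\Lie\varphi|\ge c\big)\ge\tfrac14\Big)\to1 .
\]
\end{theorem}

The dictionaries below contain a combination that reproduces the noise on a few short stretches of the trajectory and equals a random sign elsewhere. Least squares uses this combination to fit the noise, and so makes an error on a set of large measure.

\begin{proof}
\emph{The process.} Consider a Poisson process of \emph{events} on $\R$ with unit rate. Each event independently carries a uniform label $U\in(0,1]$ and a sequence of independent fair signs $\sigma_0,\sigma_1,\dots$. An event at time $t_0$ is \emph{alive} during $[t_0,t_0+Q(U))$. Let $X_t$ list the ages, labels and signs of all events from the oldest living one up to time $t$. The list is empty if no event is alive, and it is almost surely finite because $Q$ is integrable.

The state $X_{t+t'}$ is a function of $X_t$ and the events in $(t,t+t']$. Thus $X_t$ is a stationary Markov process, and we let $\mu$ be its law. Replacing the events before time $0$ by an independent copy makes $X_t$ independent of $X_0$. This changes $X_t$ only if, in one of the two copies, an event before time $0$ is still alive at time $t$. The expected number of such events in each copy is $\int_0^1(Q(u)-t)_+\,du$, which proves \eqref{e:beta-Q}.

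Write $a(x)$ and $\sigma_j(x)$ for the age and the signs of the latest event in the list $x$, with $a=1$ and $\sigma_j=0$ for the empty list. The nonempty lists have measure $p\ge1-1/e$. Fix a smooth $\zeta:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$, and set $\varphi=\sigma_0\zeta(a)$. New signs have mean zero, so
\[
\K^\tau\varphi=e^{-\tau}\sigma_0\zeta(a+\tau),\qquad\Lie\varphi=\sigma_0\,(\zeta'-\zeta)(a).
\]
Assumption~\ref{ass:phi} holds with $v=4$. For $\tau\le\frac12$, the increments $\Delta_i:=\varphi(y_i)-\varphi(x_i)$ satisfy
\begin{equation}\label{e:increments}
|\Delta_i|\le2,\qquad\tau/2\le\E[\Delta_i^2\,|\,\mathcal F_{i-1}]\le C_0\tau,
\end{equation}
with $C_0$ depending only on $\zeta$. The lower bound holds because, with probability $1-e^{-\tau}$, the value $\varphi(y_i)$ is a fresh fair sign.

\smallskip
\emph{The dictionaries.} Pass to a subsequence on which $sQ(s)/\tau$ is bounded away from zero, and set
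\[
\rho=\min\{s/4,\ \tau+T^{-1/2}\},\qquad D=Q(\rho),\qquad\delta=\rho D,\qquad H=(\delta\tau)^{-1/2}.
\]
We have $\min\{sQ(s)/4,\tau\}\le\delta\le\int_0^\rho Q(u)\,du$. Hence, for some $c_0>0$,
\begin{equation}\label{e:parameters}
\rho\le\delta\to0,\qquad\delta\ge c_0\tau,\qquad\rho T\to\infty,\qquad\rho T\le m/4 .
\end{equation}
Call an event \emph{special} if its label is at most $\rho$. Special events stay alive for at least a time $D$. Let $E$ be the set of states containing a special event of age less than $D$, so that $\mu(E)=1-e^{-\delta}$.

For $x=X_t\in E$, consider the latest special event. Let $U(x)$ be its label, and let $k(x)$ be the integer part of its age divided by $\tau$. The state $x$ determines the values of $\varphi$ at all times since that event. In particular, with $k=k(x)$, it determines
\[
d_j(x):=\varphi(X_{t-(k-j-1)\tau})-\varphi(X_{t-(k-j)\tau}),\qquad0\le j<k .
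\]
For a large number $R$, to be chosen later, define the bounded functions
\[
\chi_l=\one_E\,U^lR^{k}\quad(l\ge0),\qquad
\chi_*=\one_{E^c}\,\sigma_m-\one_E\,H\sum_{j<k}R^{k-j}d_j .
\]
Choose also an orthogonal basis $g_1=\varphi,g_2,\dots$ of $L^2_\mu$ in which each function is bounded and involves only finitely many of the sign indices. Such functions form a dense subspace, so Gram--Schmidt provides this basis. For a fixed $J$, we use the dictionary
\[
\bpsi=(g_1,\dots,g_J,\chi_*,\chi_0,\dots,\chi_{m-J-2})^\top .
\]

\smallskip
\emph{The least-squares problem.} Group the indices $i\le n$ with $x_i\in E$ into \emph{runs} according to their latest special event. Each run is an interval along which $k(x_i)$ increases in steps of one. The number of runs is at most one plus a Poisson variable of mean $\rho T$. By \eqref{e:parameters}, it is at most $m-J-1$ with probability tending to one. Different runs almost surely have different labels. By the invertibility of Vandermonde matrices, the data vectors of the $\chi_l$ then span the same space as the vectors
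\begin{equation}\label{e:run-vectors}
\big(R^{k(x_i)-k(x_{i^*})}\one_{i\in\text{run}}\big)_{i\le n},
\end{equation}
one for each run, where $i^*$ is the last index of the run.

Fix a run and write $k^*=k(x_{i^*})$. If $i$ is in the run and $k=k(x_i)$, then $d_j(x_i)=d_j(x_{i^*})$ for $j<k$, and $d_k(x_{i^*})=\Delta_i$ if $i<i^*$. Add to $\chi_*$ the multiple of \eqref{e:run-vectors} whose entries are $R^kH\sum_{j<k^*}R^{-j}d_j(x_{i^*})$. The result has the entries
\[
H\sum_{k\le j<k^*}R^{k-j}d_j(x_{i^*})\ \xrightarrow{R\to\infty}\ H\Delta_i\one_{i<i^*}
\]
on the run. In the same limit, \eqref{e:run-vectors} tends to the coordinate vector at $i^*$.

Let $I$ be the set of indices that do not end a run. For $i\in I$, put $w_i=H\Delta_i$ if $x_i\in E$, and $w_i=\sigma_m(x_i)$ otherwise. Consider the problem
\begin{equation}\label{e:reduced}
\min_{\theta,b}\ \frac1n\sum_{i\in I}\Big(\frac{\Delta_i}\tau-\theta w_i-\sum_{j\le J}b_jg_j(x_i)\Big)^2 .
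\end{equation}
Least-squares coefficients depend continuously on a design matrix of full column rank. Therefore, if \eqref{e:reduced} has a unique solution $(\theta,b)$, the coefficient $\theta_R$ of $\chi_*$ in $\Lie^\tau_{mn}\varphi$ is uniquely determined for large $R$ and tends to $\theta$ as $R\to\infty$.

\smallskip
\emph{The noise collected on the runs.} We claim that, with probability tending to one,
\begin{equation}\label{e:V}
V:=\frac1n\sum_{i\in I,\,x_i\in E}w_i^2=\frac1{\delta T}\sum_{i\in I,\,x_i\in E}\Delta_i^2\ \in\ \big[\tfrac13,\,2C_0\big].
\end{equation}
First, $\one_E(X_t)$ depends only on the events in $(t-D,t]$. The fraction of samples in $E$ thus has mean $(1+o(1))\delta$ and variance at most $3\delta D/T=3\delta^2/(\rho T)=o(\delta^2)$. Second, by \eqref{e:increments}, the martingale sum $\sum_i\one_E(x_i)(\Delta_i^2-\E[\Delta_i^2|\mathcal F_{i-1}])$ has variance at most $4C_0\delta T=o(\delta^2T^2)$. Together with \eqref{e:increments}, these facts show that $(\delta T)^{-1}\sum_i\one_E(x_i)\Delta_i^2$ lies in $[\frac12,C_0]$ up to an error that vanishes in probability.

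It remains to remove the last index of each run. An index $i$ with $x_i\in E$ ends a run only in three cases: $i=n$; the latest special event in $x_i$ has age at least $D-\tau$; or a new special event occurs during the next timestep. The second case is determined by $x_i$ and has probability at most $\rho\tau$. The third has probability at most $\delta\rho\tau$. The expected sum of $\Delta_i^2$ over the ends of runs is therefore at most $C_0\tau\delta+C_0\tau\rho T+4\rho\delta T=o(\delta T)$. This proves \eqref{e:V}.

\smallskip
\emph{The normal equations.} Let $u$ be a function that may depend on $m$ but is bounded uniformly in $m$. The variance of $n^{-1}\sum_iu(x_i)$ is $O(n^{-1}\sum_{j<n}\beta(j\tau))=o(1)$, and that of $n^{-1}\sum_iu(x_i)\xi_i$ is $O(1/T)$. The expected number of indices outside $I$ is at most $1+\rho T=o(T)$, and $|\Delta_i|\le2$. Consequently, in probability,
\[
\frac1n\sum_{i\in I}u(x_i)-\int u\,d\mu\to0,\qquad
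\frac1n\sum_{i\in I}u(x_i)\frac{\Delta_i}\tau-\int u\,\Lie\varphi\,d\mu\to0 .
\]
For large $m$, reversing the sign $\sigma_m$ of the latest event preserves $\mu$, $E$, $\Lie\varphi$ and $g_1,\dots,g_J$. So $\one_{E^c}\sigma_m$ is orthogonal to $\Lie\varphi$ and to these $g_j$. Moreover, $n^{-1}\sum_{i\in I,\,x_i\in E}|w_ig_j(x_i)|\to0$ in probability, by \eqref{e:V} and the Cauchy--Schwarz inequality, since the fraction of samples in $E$ vanishes.

Up to errors that vanish in probability, the normal equations of \eqref{e:reduced} thus have the matrix
\[
\operatorname{diag}\big(p+V,\ \|g_1\|^2_{L^2_\mu},\dots,\|g_J\|^2_{L^2_\mu}\big).
\]
Up to a similar error, the first entry of their right-hand side is
\[
\frac{H}{n\tau}\sum_{i\in I,\,x_i\in E}\Delta_i^2=V\sqrt{\delta/\tau},
\]
while the other entries are bounded in probability. Since $V/(p+V)\ge\frac14$ and $\delta/\tau\ge c_0$, with probability tending to one the solution is unique and $\theta\ge\frac15\sqrt{c_0}$. For each $m$ we can now choose a deterministic $R$ so large that $\Prob(\theta_R\ge c)\to1$, where $c:=\frac16\sqrt{c_0}$.

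\smallskip
\emph{The error.} On $E^c$, the function $\Lie^\tau_{mn}\varphi-\Lie\varphi$ equals $\theta_R\sigma_m$ plus a function that is unchanged when $\sigma_m$ is reversed. Its modulus is therefore at least $|\theta_R|$ on a set of measure at least $(p-\delta)/2$, which exceeds $\frac14$ for large $m$.

The constant $c$ does not depend on $J$. By a diagonal argument, the conclusion persists if $J\to\infty$ slowly enough, and the dictionaries are then complete. For $m$ outside the subsequence, we take $\bpsi=(g_1,\dots,g_m)^\top$.
\end{proof}

\subsection{Dictionaries with unobserved spikes}

Suppose that $\mu$ has no atoms, that $\mu(\varphi\ne0)>0$, and that EDMD converges in measure for some schedule and complete dictionaries $\bpsi$. Then $\K^\tau_{mn}\varphi\to\varphi$ in measure. Partition $\X$ into $n^2$ cells of equal measure. By averaging, there is a cell $E$ on which $\K^\tau_{mn}\varphi$ has nonzero $L^2_\mu$ norm with probability at least $\mu(\varphi\ne0)-o(1)$.

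The points $x_i$ all miss $E$ with probability at least $1-1/n$. When they do, the doubled dictionary $(\bpsi,(1+R\one_E)\bpsi)$ produces two identical blocks of data, to which the pseudoinverse gives equal weights. It thus turns $\K^\tau_{mn}\varphi$ into $(1+\frac R2\one_E)\K^\tau_{mn}\varphi$. If $R$ grows fast enough with $m$, the untruncated $L^2_\mu$ error diverges with probability bounded away from zero, however fast $n$ grows.

\subsection{Deterministic flows}

Consider a measure-preserving flow whose time-$\tau$ maps are aperiodic, together with any schedule. Such a flow is not mixing in the sense of \eqref{e:beta}. Let $E$ be the lower half of a Rokhlin tower that has height much larger than $n$ and almost fills $\X$. The points $x_1,\dots,x_n$ then all lie in $E$, or all lie in $E^c$, each with probability close to $\frac12$.

Replace complete dictionaries $\bpsi$ by $(\one_E\bpsi,\one_{E^c}\bpsi)$, which are again complete. On the unvisited half of $\X$, both EDMD and screened EDMD return $-\varphi/\tau$. Neither converges unless $\varphi$ vanishes almost everywhere. A joint limit for one deterministic trajectory therefore requires conditions on the dictionary.

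\section{Conclusion}\label{s:conclusion}

We have replaced the iterated limit of Bramburger and Fantuzzi by a joint limit for data from a mixing trajectory, while keeping their freedom in the choice of dictionary. The admissible schedules are determined exactly for finite-range, exponential and polynomial mixing. They require more data than independent sampling does, by a factor of at least $1/\tau$. Screening the snapshots by their sequential leverage removes this factor and also removes the need for a mixing rate.

Some questions remain. We do not know whether the logarithm in Theorem~\ref{thm:diffusion} is necessary. The dictionaries in Theorem~\ref{thm:lower} are tailored to the process and the schedule, and polynomial or spline dictionaries may well admit better schedules. Finally, our estimates control the error in measure, whereas the auxiliary function inequalities of \cite{BF} are pointwise. Certifying those inequalities from data calls for uniform bounds, and hence for additional structure in the dynamics and the dictionary.

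\begin{thebibliography}{99}\small

\bibitem{APS} Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari, \emph{Improved algorithms for linear stochastic bandits}, Adv. Neural Inf. Process. Syst., 24 (2011).

\bibitem{AST} M.~Anthony and J.~Shawe-Taylor, \emph{A result of Vapnik with applications}, Discrete Appl. Math., 47 (1993), pp.~207--217.

\bibitem{Berbee} H.~C.~P. Berbee, \emph{Random Walks with Stationary Increments and Renewal Theory}, Mathematisch Centrum, Amsterdam, 1979.

\bibitem{Bradley} R.~C. Bradley, \emph{Basic properties of strong mixing conditions. A survey and some open questions}, Probab. Surv., 2 (2005), pp.~107--144.

\bibitem{BF} J.~J. Bramburger and G.~Fantuzzi, \emph{Auxiliary functions as Koopman observables: Data-driven analysis of dynamical systems via polynomial optimization}, J. Nonlinear Sci., 34 (2024); arXiv:2303.01483.

\bibitem{CQRZ} F.~Chen, J.~Qian, A.~Rakhlin, and N.~Zhivotovskiy, \emph{Self-normalized martingales and uniform regret bounds for linear regression}, preprint, 2026.

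\bibitem{Comte} F.~Comte, V.~Genon-Catalot, and Y.~Rozenholc, \emph{Penalized nonparametric mean square estimation of the coefficients of diffusion processes}, Bernoulli, 13 (2007), pp.~514--543.

\bibitem{Fassler} D.~Fassler, R.~Morris, J.~Bramburger, and S.~Brugiapaglia, \emph{Finite-data error bounds for approximating the Koopman operator: Sampling measures, super-polynomial convergence and regularization}, arXiv:2609.31817, 2026.

\bibitem{FW} J.~Forster and M.~K. Warmuth, \emph{Relative expected instantaneous loss bounds}, J. Comput. System Sci., 64 (2002), pp.~76--102.

\bibitem{Guo} L.~Guo, \emph{Self-convergence of weighted least-squares with applications to stochastic adaptive control}, IEEE Trans. Automat. Control, 41 (1996), pp.~79--89.

\bibitem{GKKW} L.~Gy\"orfi, M.~Kohler, A.~Krzy\.zak, and H.~Walk, \emph{A Distribution-Free Theory of Nonparametric Regression}, Springer, 2002.

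\bibitem{KVR} O.~Kachaiev, S.~Villa, and L.~Rosasco, \emph{Learning ergodic dynamical systems from a finite trajectory}, arXiv:2607.22399, 2026.

\bibitem{Klus} S.~Klus, F.~N\"uske, S.~Peitz, J.-H. Niemann, C.~Clementi, and C.~Sch\"utte, \emph{Data-driven approximation of the Koopman generator: Model reduction, system identification, and control}, Phys. D, 406 (2020), 132416.

\bibitem{Koopman} B.~O. Koopman, \emph{Hamiltonian systems and transformation in Hilbert space}, Proc. Natl. Acad. Sci. USA, 17 (1931), pp.~315--318.

\bibitem{KordaMezic} M.~Korda and I.~Mezi\'c, \emph{On convergence of extended dynamic mode decomposition to the Koopman operator}, J. Nonlinear Sci., 28 (2018), pp.~687--710.

\bibitem{LaiWei} T.~L. Lai and C.~Z. Wei, \emph{Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems}, Ann. Statist., 10 (1982), pp.~154--166.

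\bibitem{LW} N.~Littlestone and M.~K. Warmuth, \emph{Relating data compression and learnability}, technical report, University of California, Santa Cruz, 1986.

\bibitem{LLLK} L.~Llamazares-Elias, S.~Llamazares-Elias, J.~Latz, and S.~Klus, \emph{Data-driven approximation of Koopman operators and generators: Convergence rates and error bounds}, arXiv:2405.00539, 2024.

\bibitem{MVZ} J.~Mourtada, T.~Va\v{s}kevi\v{c}ius, and N.~Zhivotovskiy, \emph{Distribution-free robust linear regression}, Math. Stat. Learn., 4 (2021), pp.~253--292.

\bibitem{Nuske} F.~N\"uske, S.~Peitz, F.~Philipp, M.~Schaller, and K.~Worthmann, \emph{Finite-data error bounds for Koopman-based prediction and control}, J. Nonlinear Sci., 33 (2023).

\bibitem{Philipp} F.~M. Philipp, M.~Schaller, S.~Boshoff, S.~Peitz, F.~N\"uske, and K.~Worthmann, \emph{Variance representations and convergence rates for data-driven approximations of Koopman operators}, Phys. D, 492 (2026), 135223.

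\bibitem{Veretennikov} A.~Yu. Veretennikov, \emph{On polynomial mixing bounds for stochastic differential equations}, Stochastic Process. Appl., 70 (1997), pp.~115--127.

\bibitem{Williams} M.~O. Williams, I.~G. Kevrekidis, and C.~W. Rowley, \emph{A data-driven approximation of the Koopman operator: Extending dynamic mode decomposition}, J. Nonlinear Sci., 25 (2015), pp.~1307--1346.

\bibitem{ZZ} C.~Zhang and E.~Zuazua, \emph{A quantitative analysis of Koopman operator methods for system identification and predictions}, C. R. M\'ecanique, 351 (2023), pp.~721--751.

\bibitem{ZiemannTu} I.~Ziemann and S.~Tu, \emph{Learning with little mixing}, Adv. Neural Inf. Process. Syst., 35 (2022).

\end{thebibliography}
\end{document}
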